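\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Grank}{Grank}
\DeclareMathOperator{\capa}{cap}
\newcommand{\mH}[1]{\mathbf{H}_{#1}}
\newcommand{\mG}[1]{\mathbf{G}_{#1}}
\newcommand{\Rs}{R_{\mathrm{sum}}}
\newcommand{\Rc}{R_{\mathrm{cut}}}

\title{A $\sqrt2$ Gap between Cuts and Codes in Two-Unicast-Z Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the generalized network sharing (GNS) bound can be from what codes
achieve in acyclic two-unicast-Z networks, in which the second destination already knows
the first message. Zeng, Cadambe and M\'edard showed that a greedy maximization of a rank
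expression, the Grank, achieves the rate pair $(1,1)$ whenever the cuts allow it. We prove
three results on what remains of this guarantee at higher rates.
\begin{enumerate}
\item For every $\epsilon>0$ we construct a network whose cuts allow a rate pair $(K,K)$,
but in which no code, linear or not, has sum-rate above $(\sqrt2+\epsilon)K$. The same
bound holds for the Grank.
\item For vector linear codes, the worst-case ratio between the minimum GNS cut and the
largest Grank is exactly $\sqrt2$. The upper bound follows from a known flow--cut theorem.
\item In every network of this class, vector linear codes over a large field achieve two
thirds of the sum-rate allowed by the GNS cut and the two individual min-cuts.
\end{enumerate}
The worst-case ratio between this cut bound and the sum-capacity therefore lies between
$\sqrt2$ and $3/2$. To our knowledge, the previous bounds were $6/5$ and $2$.
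\end{abstract}

\section{Introduction}
For a single unicast session, cuts determine capacity. The two-unicast-Z network is among
the simplest settings in which they do not. It has sources $s_1,s_2$ and destinations
$t_1,t_2$, and $t_2$ knows the message of $s_1$, so that only $t_1$ suffers interference.
Let $c_i$ be the min-cut from $s_i$ to $t_i$. Let $g$ be the size of a smallest
\emph{GNS cut set}, an edge set that meets all $s_1$--$t_1$, $s_2$--$t_2$ and
$s_2$--$t_1$ paths. The sum-capacity $\Rs$ satisfies \cite{KTA}
\[
\Rs\le \Rc:=\min\{c_1+c_2,\ g\}.
\]
Zeng, Cadambe and M\'edard \cite{ZCM15} designed a linear coding algorithm for these
networks that greedily increases the Grank, the rank expression that governs the sum-rate
of a linear code. They proved that it achieves $(1,1)$ whenever $c_1,c_2\ge1$ and $g\ge2$,
and they asked whether the GNS bound is ever loose. It is now known that it can be
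\cite{FC}. The goal of this paper is to find how much of the bound any algorithm, or any
code, can be guaranteed to deliver. We first review the related literature.

\subsection{Related Work}
The feasibility of $(1,1)$ in two-unicast networks was characterized by Wang and Shroff
\cite{WS}. At general rates the two-unicast problem is as hard as multiple unicast, and
the GNS bound is not tight \cite{KATW}.

\textbf{Gaps between cuts and codes:} The closest earlier result is due to Fahim and
Cadambe \cite{FC}, who gave a two-unicast-Z network with GNS bound $3$ and sum-capacity
$5/2$. Their ratio of $6/5$ is the largest that we know of for this class. In the other
direction, serving only the better session gives $\Rs\ge\Rc/2$. For undirected networks,
Cao \cite{Cao} recently proved an unbounded gap between sparsest cut and zero-error
capacity, using a growing number of sessions.

\textbf{Flow--cut gaps:} GNS cuts have been compared with fractional flows in
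\cite{CKKV,SAD}. With two sessions, a GNS cut set is a \emph{linear 3-cut}. B\'erczi,
Chandrasekaran, Kir\'aly and Madan \cite{BCKM} proved that the flow--cut gap of this
problem is exactly $\sqrt2$. Our constant comes from their theorem, and the triangular
shape of our base network is modelled on their gap instances. However, a flow--cut gap
gives no upper bound on coding rates. Blasiak \cite{Blasiak} showed that coding closes the
whole gap in the grids of Saks, Samorodnitsky and Zosin \cite{SSZ}, and the same happens in
our base network. We borrow her idea of using a code to certify that all cuts are large.

\textbf{Achievable regions:} Random linear coding with precoding at the sources gives
regions described by min-cuts \cite{HR,ZCM12}, and deleting edges first can enlarge them
\cite{ZCM12}. Erez and Feder \cite{EF} combined flows with coding for two sources. Our
scheme applies the region of \cite{HR,ZCM12} after splitting each edge into two parts.

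\subsection{Contributions}
All our networks are directed and acyclic, with edges of unit capacity.
\begin{enumerate}[(1)]
\item In Sections \ref{sec:construction} and \ref{sec:gap}, we construct for every
$\epsilon>0$ a network with $c_1,c_2\ge K$, $g\ge2K$ and $\Rs\le(\sqrt2+\epsilon)K$, for
an integer $K$ that depends on $\epsilon$ (Theorem \ref{thm:gap}). This holds for arbitrary
codes with vanishing error. The main tool is an \emph{ordered lift}, which almost preserves
the cuts of the base network but takes away its gain from cancelling interference.
\item In Section \ref{sec:tight}, we show that the example is extremal for the objective
of \cite{ZCM15}. Every network has a vector linear code with Grank at least $g/\sqrt2$ per
network use, and no larger constant is possible (Theorem \ref{thm:grank}).
\item In Section \ref{sec:achieve}, we give a linear program whose solution yields a vector
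linear code, over a large field, with sum-rate at least $\frac23\Rc$
(Theorem \ref{thm:achieve}). Thus no example can improve our ratio beyond $3/2$. We do not
determine where in $[\sqrt2,3/2]$ the worst-case value of $\Rc/\Rs$ lies.
\end{enumerate}

\section{Intuition Behind the Construction}
\label{sec:intuition}
\subsection{A Network with Three Bottlenecks}
Take three unit-capacity edges $A,B,C$, joined by links of large capacity as follows:
\[
s_2\to A,\quad A\to B,\quad A\to C,\quad s_1\to B,\quad B\to C,\quad B\to t_2,\quad C\to t_1 .
\]
Let $a$ and $b$ be the symbols of $s_1$ and $s_2$. The rate pair $(1,1)$ is achieved by
sending $b$ on $A$, $a+b$ on $B$, and their difference $a$ on $C$. The interference along
$A\to B\to C$ cancels the interference along $A\to C$.

Now take $T$ copies with common terminals, and replace the links $B_r\to C_r$ by all links
$B_r\to C_{r'}$ with $r<r'$. The cuts barely change: once a source reaches the output of
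one copy of $B$, it reaches all later copies of $C$. But the two interfering paths that
start at $A_r$ now end in different copies.

To measure the effect, consider a scalar linear code. Let $\mH2$ be its transfer matrix from
$s_2$ to $t_1$, and let $\mH2'$ be the part due to the links $A_r\to C_r$. Apart from this
part, everything that the destinations receive passes through the copies of $B$, so the
sum-rate is at most $T+\rank\mH2'$. The Grank, defined below, also bounds it by
$2T-\rank\mH2$. The matrix $\mH2$ is block triangular with block diagonal $\mH2'$, so
$\rank\mH2'\le\rank\mH2$. Hence the sum-rate is at most $3T/2$, while the cuts allow
nearly $2T$.

\subsection{From Three Bottlenecks to a Triangle}
We think of $A$ and $C$ as lying at height $0$ and of $B$ as lying at height $1$. The
general network is a triangular grid with $M$ heights. Its copies are indexed by $M-1$
coordinates, and a link that descends from height $d$ must strictly increase coordinate
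$d$. This creates a triangular structure at every height. To cover nonlinear codes, we
replace the rank argument by a double counting of conditional entropies.

\section{System Model}
\label{sec:model}
A network is a directed acyclic graph $\mathcal G=(\mathcal V,\mathcal E)$ with four
distinct terminals. Parallel edges are allowed. The sources $s_1,s_2$ have no incoming
edges and hold independent uniform messages $W_1,W_2$. The destinations $t_1,t_2$ have no
outgoing edges.

In a code of block length $n$ over a finite alphabet $\mathcal A$, each edge carries an
element of $\mathcal A^n$. This element is a function of the symbols entering the tail of
the edge, or of the message if the tail is a source. Let $Y_i$ denote the symbols entering
$t_i$. Destination $t_1$ decodes $W_1$ from $Y_1$, and $t_2$ decodes $W_2$ from
$(Y_2,W_1)$. Entropies are to base $|\mathcal A|$, and the rates are $R_i=H(W_i)/n$. The
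sum-capacity $\Rs$ is the supremum of the values of $R_1+R_2$ achievable with arbitrarily
small error probability.

\subsection*{Linear Network Coding}
In a (vector) linear code the alphabet is a finite field and all maps are linear. The code
is scalar if $n=1$. If the row vector $X_i$ lists the symbols leaving $s_i$, then
$Y_1=X_1\mH1+X_2\mH2$ and $Y_2=X_1\mG1+X_2\mG2$. The Grank of the code is \cite{ZCM15}
\[
\Grank=\rank\begin{bmatrix}\mH1\\ \mH2\end{bmatrix}
+\rank\begin{bmatrix}\mH2&\mG2\end{bmatrix}-\rank\mH2 .
\]
We write $\gamma$ for the supremum of $\Grank/n$ over all linear codes, block lengths and
finite fields. It is known that $\gamma\le g$ \cite{ZCM12}.

\subsubsection*{Notations}
We write $[T]=\{1,\dots,T\}$ and $z^+=\max\{z,0\}$. The quantities $c_1,c_2,g$ and $\Rc$
are as in the introduction.

\section{Construction of the Network}
\label{sec:construction}
The construction has two steps. We describe a base network in which coding meets the cut
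bounds, and then we lift it. We begin with a lemma and a definition.

\subsection{Preliminaries}
\begin{lemma}\label{lem:entropic}
Suppose that in some network every code of every block length $n$, with or without
reliable decoding, satisfies $H(Y_1)+H(Y_2\mid Y_1,W_1)\le n\Gamma$. Then $\Rs\le\Gamma$
and $\gamma\le\Gamma$.
\end{lemma}
\begin{proof}
By the chain rule,
\[
H(W_1,W_2)\le H(Y_1)+H(W_1\mid Y_1)+H(Y_2\mid Y_1,W_1)+H(W_2\mid Y_2,W_1).
\]
Fano's inequality, applied to the second and fourth terms, gives $\Rs\le\Gamma$. For a
linear code, let $W_i=X_i$ be uniform. Then $H(Y_1)$ is the first term of the Grank, and
$H(Y_2\mid Y_1,W_1)=\rank[\mH2~\mG2]-\rank\mH2$.
\end{proof}

\begin{definition}[Cell graph]
A cell graph is a directed acyclic graph on the four terminals and a set of \emph{cells}.
Each cell $v$ has a positive integer weight $w(v)$. The arcs are called \emph{links}, and
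no link joins two terminals.
\end{definition}

A cell graph defines a network. Each cell $v$ becomes an entry vertex and an exit vertex,
joined by $w(v)$ parallel edges. Each link becomes a bundle of parallel edges whose number
exceeds the total weight of all cells. A minimal cut set contains all or none of each class
of parallel edges, so a minimum one uses no link. Hence $c_1,c_2,g$ are the minimum weights
of sets of cells that separate the relevant terminals.

The \emph{symbol} of a cell $v$ is the tuple carried by its $w(v)$ edges. It has entropy
at most $nw(v)$. It is a function of the symbols of the cells, and the messages of the
sources, that have links to $v$. We call these the \emph{parents} of $v$.

\subsection{The base network}
Fix $k\ge1$ and let $M=\lceil\sqrt2\,k\rceil$, so that $k+1\le M\le2k$. The cells of the
base network $\mathcal B_k$ are the pairs $(i,j)$ with $1\le i\le j\le M$. Cell $(i,j)$ has
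\emph{row} $i$, \emph{column} $j$ and \emph{height} $j-i$. The weights are
\[
w(i,j)=1\quad(i<j),\qquad w(i,i)=(k-i+1)^++(k-M+i)^+ .
\]
They are positive because $w(i,i)\ge2k-M+1$. Their total $w_{\rm tot}$ satisfies
\begin{equation}\label{eq:weight}
\frac{w_{\rm tot}}M=\frac{M-1}2+\frac{k(k+1)}M\le\frac{2k+1}{\sqrt2}.
\end{equation}
Whenever both ends exist, there are links
\[
(i,j)\to(i,j+1),\qquad (i,j)\to(i+1,j+1),\qquad (i,j)\to(i+1,j).
\]
Links of the third kind lower the height by one, and we call them \emph{descending}. The
terminals are attached by the links
\[
s_2\to(1,1),\qquad s_1\to(1,j)\ \ (j\ge2),\qquad (M,M)\to t_1,\qquad (i,M)\to t_2\ \ (i<M).
\]

\begin{lemma}\label{lem:base}
In $\mathcal B_k$, a scalar binary linear code achieves $(k,k)$. Consequently
$c_1,c_2\ge k$ and $g\ge2k$.
\end{lemma}
\begin{proof}
Write $W_1=(a_{M-k+1},\dots,a_M)$ and $W_2=(b_1,\dots,b_k)$, and set all other $a_j$ and
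$b_i$ to zero. A cell $(i,j)$ with $i<j$ carries $z_{i,j}:=b_i+a_j$. The cell $(i,i)$
carries the bits $b_r$ with $i\le r\le k$ and the bits $a_r$ with $M-k<r\le i$. These are
$w(i,i)$ bits, and they determine $z_{i,i}:=b_i+a_i$. For $k=2$ the symbols are
\[
\begin{array}{ccc}
(b_1,b_2)&b_1+a_2&b_1+a_3\\
&(b_2,a_2)&b_2+a_3\\
&&(a_2,a_3).
\end{array}
\]
Each cell can compute its symbol. Cell $(1,1)$ needs only $W_2$, and the other cells of
row $1$ use $z_{1,j-1}$ and $W_1$. For $2\le i<j$ we have
$z_{i,j}=z_{i,j-1}+z_{i-1,j}-z_{i-1,j-1}$. For $i\ge2$, cell $(i,i)$ computes
$a_i=z_{i-1,i}-b_{i-1}$ and copies its other bits from $(i-1,i-1)$. Finally, $(M,M)$
carries $W_1$, and $t_2$ recovers $b_i=z_{i,M}-a_M$ for $i\le k$. The inequalities follow
from the cut-set and GNS bounds.
\end{proof}

\subsection{The ordered lift}
Fix $T>M(M-1)$. Let $\Omega=[T]^{M-1}$ and $N=|\Omega|$. For $\omega,\omega'\in\Omega$,
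write $\omega<_d\omega'$ if $\omega_d<\omega'_d$ and all other coordinates agree.

\begin{definition}[Ordered lift]
The cell graph $\mathcal L_{k,T}$ has a cell $(v,\omega)$ of weight $w(v)$ for each cell
$v$ of $\mathcal B_k$ and each $\omega\in\Omega$. Its links are as follows.
\begin{enumerate}[(i)]
\item A link between a terminal and $v$ is repeated for every copy $(v,\omega)$.
\item A link $u\to v$ between cells that is not descending gives the links
$(u,\omega)\to(v,\omega)$.
\item A descending link $u\to v$, where $u$ has height $d$, gives the links
$(u,\omega)\to(v,\omega')$ for all $\omega<_d\omega'$.
\end{enumerate}
\end{definition}
The lift is acyclic, since $i+j$ increases along every link between cells.

\begin{lemma}\label{lem:cuts}
Let $K=kN\bigl(1-M(M-1)/T\bigr)$, a positive integer. In $\mathcal L_{k,T}$ we have
$c_1,c_2\ge K$ and $g\ge2K$.
\end{lemma}
\begin{proof}
Let $Q$ be a set of cells of the lift, and let $Q_\omega=\{v:(v,\omega)\in Q\}$. For
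$p\in\{1,2\}$, call a cell \emph{$p$-live} if it is the end of a path from $s_p$ that
contains no cell of $Q$. Call $\omega$ \emph{bad} if, for some $p$ and some base cell $u$
of height $d\ge1$, the cell $(u,\omega)$ is $p$-live but no cell $(u,\omega')$ with
$\omega'<_d\omega$ is $p$-live. For fixed $p$ and $u$, each of the $N/T$ lines of $\Omega$
in direction $d$ contains at most one such $\omega$. There are $M(M-1)/2$ choices of $u$,
so at most $M(M-1)N/T$ indices are bad.

Suppose that $\omega$ is not bad, and take a path from $s_p$ to $t_q$ in $\mathcal B_k$
that avoids $Q_\omega$. We show by induction along the path that $(v,\omega)$ is $p$-live
for each of its cells $v$. The only step to check is a descending link $u\to v$ from height
$d$. Since $(u,\omega)$ is $p$-live and $\omega$ is not bad, some $(u,\omega')$ with
$\omega'<_d\omega$ is $p$-live. This cell has a link to $(v,\omega)\notin Q$, which
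completes the induction. Therefore $Q$ does not separate $s_p$ from $t_q$.

It follows that, for each $\omega$ that is not bad, $Q_\omega$ separates in $\mathcal B_k$
every source--destination pair that $Q$ separates in the lift. We finish by summing the
bounds of Lemma \ref{lem:base} over these $\omega$.
\end{proof}

\section{The $\sqrt2$ Gap}
\label{sec:gap}
We now show that the lift keeps little more than a $1/\sqrt2$ fraction of the sum-rate
that its cuts allow.

\begin{theorem}\label{thm:gap}
In $\mathcal L_{k,T}$, both $\Rs$ and $\gamma$ are at most $(2k+1)N/\sqrt2$. Consequently,
for every $\epsilon>0$ there are a positive integer $K$ and an acyclic two-unicast-Z
network with
\[
c_1,c_2\ge K,\qquad g\ge2K,\qquad \max\{\Rs,\gamma\}\le(\sqrt2+\epsilon)K .
\]
\end{theorem}

\subsection{Proof Overview}
Given a code, we attach a sum of conditional entropies $\delta_{i,j}$ to each base cell.
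Informally, it measures the information that is present in column $j$, at or below row
$i$, and is not passed on below row $i$ in the next column.
\begin{itemize}
\item Claim \ref{cl:function} records which symbols determine the next column.
\item Claim \ref{cl:row} shows that the capacity of each of the $M$ rows must pay for the
entropy delivered to $t_1$, and also for all the $\delta_{i,j}$ in that row.
\item Claim \ref{cl:height} shows that the $\delta_{i,j}$ at each of the $M$ heights add up
to at least the information that $t_2$ receives beyond $W_1$ and what is delivered to
$t_1$. The ordering of the copies is used here.
\end{itemize}
Summing the $\delta_{i,j}$ by rows and by heights then gives the hypothesis of
Lemma \ref{lem:entropic}.

\subsection{Proof of Theorem \ref{thm:gap}}
Fix a code of block length $n$, and let $Z_{i,j}^\omega$ be the symbol of cell
$((i,j),\omega)$. Let $\hat Y_1$ collect the symbols of all copies of $(M,M)$. Let
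$\hat Y_2$ collect the symbols of all copies of all cells in column $M$.

For $0\le d\le M-1$, a \emph{$d$-block} is a subset of $\Omega$ obtained by fixing the
coordinates $d+1,\dots,M-1$. Thus the $0$-blocks are the singletons, and the only
$(M-1)$-block is $\Omega$. We order the $d$-blocks lexicographically by
$(\omega_{M-1},\dots,\omega_{d+1})$. The links between cells have two properties.
\begin{enumerate}[(P1)]
\item No link leads from a $d$-block to an earlier $d$-block.
\item A link stays within its $d$-block unless it is a descending link whose tail has
height greater than $d$.
\end{enumerate}

Let $(i,j)$ be a base cell of height $d=j-i$, and let $\beta$ be a $d$-block. Define
\[
U_{i,j}^\beta=\bigl(Z_{r,j}^\omega:\ i\le r\le j,\ \omega\in\beta\bigr).
\]
These are the symbols of height at most $d$ in column $j$ and block $\beta$. We define two
more tuples.
\begin{itemize}
\item If $j<M$, let $V_{i,j}^\beta=U_{i+1,j+1}^\beta$. Let $J_{i,j}^\beta$ collect the
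symbols $Z_{i,j+1}^\omega$ for which $\omega$ lies in the $(d+1)$-block containing
$\beta$, but in a $d$-block earlier than $\beta$.
\item If $j=M$, let $V_{i,M}^\beta=(Z_{M,M}^\omega:\omega\in\beta)$, and let
$J_{i,M}^\beta$ be empty.
\end{itemize}
Finally, with the sum taken over all $d$-blocks, let
\[
\delta_{i,j}=\sum_\beta H\bigl(U_{i,j}^\beta\mid V_{i,j}^\beta,J_{i,j}^\beta\bigr).
\]

\begin{claim}\label{cl:function}
$V_{i,j}^\beta$ is a function of $(U_{i,j}^\beta,J_{i,j}^\beta)$.
\end{claim}
\begin{proof}
If $j=M$, then $V_{i,j}^\beta$ is part of $U_{i,j}^\beta$. Let $j<M$, and consider
$Z_{r,j+1}^\omega$ with $r\ge i+1$ and $\omega\in\beta$. No source is a parent of this
cell, because $r\ge2$. Its parents in column $j$ have index $\omega$ and row $r$ or $r-1$,
so their symbols belong to $U_{i,j}^\beta$. Its other parents are copies of $(r-1,j+1)$.
If $r=i+1$, they have height $d+1$ and indices $\omega'<_{d+1}\omega$, so their symbols
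belong to $J_{i,j}^\beta$. If $r>i+1$, they have height at most $d$, so their indices lie
in $\beta$ by (P2). The claim follows by induction on $r$.
\end{proof}

\begin{claim}\label{cl:row}
For every row $i$,
\[
H(\hat Y_1)+\sum_{j=i}^M\delta_{i,j}\le nN\sum_{j=i}^Mw(i,j).
\]
\end{claim}
\begin{proof}
For $i\le j\le M$, with sums over all $(j-i)$-blocks, put
\[
u_j=\sum_\beta H(U_{i,j}^\beta),\qquad v_j=\sum_\beta H(V_{i,j}^\beta\mid J_{i,j}^\beta).
\]
Omitting indices, Claim \ref{cl:function} gives
$H(U)\ge H(U\mid J)=H(V\mid J)+H(U\mid V,J)$. Hence
\begin{equation}\label{eq:down}
v_j+\delta_{i,j}\le u_j .
\end{equation}
Now let $j<M$ and $d=j-i$, and let $\beta'$ be a $(d+1)$-block. The tuple
$U_{i,j+1}^{\beta'}$ consists of $P=(Z_{i,j+1}^\omega:\omega\in\beta')$ and of the tuples
$V_{i,j}^\beta$ for the $d$-blocks $\beta\subseteq\beta'$. For each of these blocks,
$J_{i,j}^\beta$ is part of $P$. Therefore
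\[
H(U_{i,j+1}^{\beta'})\le H(P)+\sum_{\beta\subseteq\beta'}H(V_{i,j}^\beta\mid P)
\le n|\beta'|\,w(i,j+1)+\sum_{\beta\subseteq\beta'}H(V_{i,j}^\beta\mid J_{i,j}^\beta).
\]
Summing over $\beta'$, we get
\begin{equation}\label{eq:up}
u_{j+1}\le nNw(i,j+1)+v_j .
\end{equation}
At the two ends of the row we have $u_i\le nNw(i,i)$ and, by subadditivity,
$H(\hat Y_1)\le v_M$. Add these two inequalities to all instances of \eqref{eq:down} and
\eqref{eq:up}. Every $u_j$ and $v_j$ cancels, and the claim remains.
\end{proof}

\begin{claim}\label{cl:height}
For every height $d\in\{0,\dots,M-1\}$,
\[
H(\hat Y_2\mid\hat Y_1,W_1)\le\sum_{j=d+1}^M\delta_{j-d,j}.
\]
\end{claim}
\begin{proof}
For a $d$-block $\beta$, let $S^\beta$ collect all $Z_{i,j}^\omega$ with $j\ge d+1$ and
$\omega\in\beta$. Let $\Pi^\beta$ collect the tuples $S^{\alpha}$ for all $d$-blocks
$\alpha$ earlier than $\beta$. We abbreviate $U_{j-d,j}^\beta$ to $U_j^\beta$, and likewise
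for $V$ and $J$.

The symbols of height at most $d$ in $S^\beta$ are exactly those of
$U_{d+1}^\beta,\dots,U_M^\beta$. Any other symbol of $S^\beta$ belongs to a cell in a
column $j\ge d+2$. Each parent of such a cell is either $s_1$ or a cell in a column at least
$d+1$, and by (P1) a parent cell has its index in $\beta$ or in an earlier block. By
induction in topological order, $S^\beta$ is a function of
$(U_{d+1}^\beta,\dots,U_M^\beta,\Pi^\beta,W_1)$. We apply the chain rule, starting from the
last column:
\begin{align*}
H(S^\beta\mid\Pi^\beta,\hat Y_1,W_1)
&=\sum_{j=d+1}^MH\bigl(U_j^\beta\mid U_{j+1}^\beta,\dots,U_M^\beta,\Pi^\beta,\hat Y_1,W_1\bigr)\\
&\le\sum_{j=d+1}^MH\bigl(U_j^\beta\mid V_j^\beta,J_j^\beta\bigr).
\end{align*}
The inequality only drops conditioning. Indeed, $V_j^\beta=U_{j+1}^\beta$ for $j<M$, the
tuple $V_M^\beta$ is part of $\hat Y_1$, and $J_j^\beta$ is part of $\Pi^\beta$.

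Now sum over $\beta$. By the chain rule, the left side becomes the entropy of all symbols
in columns $d+1,\dots,M$, given $(\hat Y_1,W_1)$. These symbols include $\hat Y_2$.
\end{proof}

We sum Claim \ref{cl:row} over the $M$ rows and Claim \ref{cl:height} over the $M$ heights.
Each $\delta_{i,j}$ occurs once in each sum, so
\[
M\bigl(H(\hat Y_1)+H(\hat Y_2\mid\hat Y_1,W_1)\bigr)\le nNw_{\rm tot}.
\]
Since $Y_1$ is a function of $\hat Y_1$ and $Y_2$ is a function of $\hat Y_2$,
\begin{align*}
H(Y_1)+H(Y_2\mid Y_1,W_1)&=I(W_1;Y_1)+H(Y_1,Y_2\mid W_1)\\
&\le I(W_1;\hat Y_1)+H(\hat Y_1,\hat Y_2\mid W_1)
=H(\hat Y_1)+H(\hat Y_2\mid\hat Y_1,W_1).
\end{align*}
Lemma \ref{lem:entropic} and \eqref{eq:weight} now give the first statement of the theorem.
With $K$ as in Lemma \ref{lem:cuts}, we obtain
\[
\frac{\max\{\Rs,\gamma\}}K\le\frac{\sqrt2+1/(\sqrt2\,k)}{1-M(M-1)/T}.
\]
Choosing first $k$ and then $T$ large gives the second statement. \qed

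\subsection{Tightness for the Grank}
\label{sec:tight}
For the matching bound we use the following published result.

\begin{fact}[B\'erczi, Chandrasekaran, Kir\'aly and Madan \cite{BCKM}]\label{fact:bckm}
Let $D$ be a directed graph with terminals $s,r,t$ and nonnegative weights $w_v$ on its
other nodes. Let $F$ be the minimum of $\sum_vw_vd_v$ over all nonnegative lengths $d_v$ on
the non-terminal nodes that give every $s$--$r$, $s$--$t$ and $r$--$t$ path length at least
$1$. Then some set of non-terminal nodes of weight at most $\sqrt2F$ meets all these paths.
\end{fact}

\begin{theorem}\label{thm:grank}
Every acyclic two-unicast-Z network satisfies $\gamma\ge g/\sqrt2$. The constant
$1/\sqrt2$ cannot be increased.
\end{theorem}
\begin{proof}
The second statement follows from Theorem \ref{thm:gap}. For the first, let $D$ have a node
of weight $1$ for each edge of $\mathcal G$, with an arc $e\to e'$ whenever the head of $e$
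is the tail of $e'$. Add arcs from $s$ to the edges leaving $s_2$, from $r$ to the edges
leaving $s_1$, from the edges entering $t_2$ to $r$, and from the edges entering $t_1$ to
$t$. An $s$--$t$ path through $r$ contains an $s$--$r$ path, so it imposes no new
constraint. The remaining paths in Fact \ref{fact:bckm} are the $s_2$--$t_2$, $s_2$--$t_1$
and $s_1$--$t_1$ paths of $\mathcal G$. Hence $g\le\sqrt2F$.

By linear programming duality, these paths have a maximum fractional packing, with rational
values, of total value $F=f_{22}+f_{21}+f_{11}$. Here $f_{pq}$ is the value on
$s_p$--$t_q$ paths. Choose $n$ to clear denominators, and route distinct source symbols
along the paths. The three ranks in the Grank of this code are $n(f_{11}+f_{21})$,
$n(f_{21}+f_{22})$ and $nf_{21}$. Thus $\Grank=nF\ge ng/\sqrt2$.
\end{proof}

\section{Achievability of Two Thirds of the Cut Bound}
\label{sec:achieve}
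A large Grank does not by itself give a large sum-rate. The routing code above has
$\rank\mH1+\rank\mG2=n(f_{11}+f_{22})$, which may be much smaller than $nF$. In this
section we control both quantities at once.

\begin{theorem}\label{thm:achieve}
In every acyclic two-unicast-Z network, over every sufficiently large finite field, some
vector linear code achieves sum-rate at least $\frac23\Rc$ with zero error.
\end{theorem}

We use two lemmas. The first restates the random coding region of \cite{HR,ZCM12}. In it,
$c(\cdot\,;\cdot)$ denotes the min-cut between two sets of terminals.

\begin{lemma}\label{lem:random}
In an acyclic two-unicast-Z network, over every sufficiently large finite field, a scalar
linear code achieves with zero error a sum-rate of at least
\[
\min\bigl\{c_1+c_2,\ c(s_1,s_2;t_1)+c(s_2;t_1,t_2)-c(s_2;t_1)\bigr\}.
\]
\end{lemma}

\begin{lemma}\label{lem:round}
Let $x,x',y,y'$ be nonnegative functions on $\mathcal V$, and let $\ell_e\ge0$ for
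$e\in\mathcal E$. Suppose that
\begin{enumerate}[(i)]
\item at every vertex, $x',y'\in[1,3]$ and $x+y\ge\max\{x',y'\}$;
\item $x(s_2)=y(t_1)=0$, \ $x(t_2)\ge3$, \ $y(s_1)\ge3$ \ and \ $x'(t_2)=y'(s_1)=3$;
\item every edge $e=(p,q)$ satisfies $A+B'\le\ell_e$ and $A'+B\le\ell_e$, where
\begin{align*}
A&=(x(q)-x(p))^+,&A'&=(x'(q)-x'(p))^+,\\
B&=(y(p)-y(q))^+,&B'&=(y'(p)-y'(q))^+.
\end{align*}
\end{enumerate}
Then $c_1+c_2+g\le\sum_e\ell_e$.
\end{lemma}
The proofs are in Appendices \ref{app:random} and \ref{app:round}.

\subsection{Proof Overview}
We divide each edge between two layers. Source $s_2$ feeds layer $0$, and destination
$t_1$ reads layer $1$. Symbols pass from layer $0$ to layer $1$ only through \emph{bridges}
inside the vertices, whose total size limits the interference. A linear program chooses
the division and the bridges so as to maximize the rate of Lemma \ref{lem:random}. From its
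dual we obtain either a direct bound or the four functions of Lemma \ref{lem:round}.

\subsection{Proof of Theorem \ref{thm:achieve}}
Given $\lambda\in[0,1]^{\mathcal E}$ and numbers $m_v\ge0$ for
$v\in\mathcal V\setminus\{s_1,t_2\}$, define a capacitated network $\tilde{\mathcal G}$ as
follows. Each vertex $v$ has copies $v^0$ and $v^1$, except that $s_1^0=s_1^1=s_1$ and
$t_2^0=t_2^1=t_2$. Each edge $e=(p,q)$ gives an arc $p^0\to q^0$ of capacity $\lambda_e$
and an arc $p^1\to q^1$ of capacity $1-\lambda_e$. Each $v\ne s_1,t_2$ has a bridge
$v^0\to v^1$ of capacity $m_v$. The sources are $s_1$ and $s_2^0$, and the destinations are
$t_1^1$ and $t_2$.

Let $\mathcal K_1,\dots,\mathcal K_4$ be the families of vertex sets of
$\tilde{\mathcal G}$ that contain the first set and avoid the second set of the respective
pairs
\[
(\{s_1\},\{t_1^1\}),\qquad(\{s_2^0\},\{t_2\}),\qquad
(\{s_1,s_2^0\},\{t_1^1\}),\qquad(\{s_2^0\},\{t_1^1,t_2\}).
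\]
The capacity $\capa(S)$ of the arcs leaving a set $S$ is affine in $(\lambda,m)$. Consider
the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize }\sigma\text{ subject to}\quad
&\sigma\le\kappa_1+\kappa_2,\qquad \sigma\le\kappa_3+\kappa_4-\textstyle\sum_vm_v,\\
&\kappa_i\le\capa(S)\quad(1\le i\le4,\ S\in\mathcal K_i),\qquad
0\le\lambda\le1,\quad m\ge0 .
\end{aligned}
\end{equation}
It is feasible, and it is bounded because $\kappa_1,\kappa_2\le|\mathcal E|$. Let
$\sigma^*$ be its value.

\begin{claim}\label{cl:code}
Over every sufficiently large finite field, a vector linear code on $\mathcal G$ achieves
sum-rate at least $\sigma^*$ with zero error.
\end{claim}
\begin{proof}
Take a rational optimal solution, and multiply all capacities by a common denominator $n$.
Regard the result as a network with parallel unit edges. The bridges separate $s_2^0$ from
$t_1^1$, so Lemma \ref{lem:random} gives a scalar code of sum-rate at least $n\sigma^*$.
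This is a code of block length $n$ on $\mathcal G$: each vertex simulates both of its
copies and its bridge, and each edge carries the $n$ symbols of its two arcs.
\end{proof}

\begin{claim}\label{cl:value}
$\sigma^*\ge\frac23\Rc$.
\end{claim}
\begin{proof}
Dualize all constraints of \eqref{eq:lp} except the bounds on $\lambda$ and $m$. Since
$\sigma$ and the $\kappa_i$ are free variables, we obtain $\mu\in[0,1]$ and multipliers
$z_{i,S}\ge0$ with the following properties. The sum $\sum_{S\in\mathcal K_i}z_{i,S}$
equals $1-\mu$ for $i=1,2$ and equals $\mu$ for $i=3,4$. Moreover,
\begin{equation}\label{eq:dual}
\sum_{i,S}z_{i,S}\capa(S)-\mu\sum_vm_v\le\sigma^*
\qquad\text{for all }\lambda\in[0,1]^{\mathcal E},\ m\ge0 .
\end{equation}

\noindent\textbf{Case (I):} $\mu\le1/3$. Take $\lambda\equiv1$, $m_{t_1}=c_1$, and all
other $m_v=0$. The sets in $\mathcal K_1$ and $\mathcal K_3$ then have capacity at least
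$c_1$, and those in $\mathcal K_2$ have capacity at least $c_2$. So \eqref{eq:dual} gives
$\sigma^*\ge(1-\mu)(c_1+c_2)\ge\frac23\Rc$.

\medskip
\noindent\textbf{Case (II):} $\mu>1/3$. Put $\nu=3\mu\in(1,3]$. For $h\in\{0,1\}$, define
functions $\xi_h,\zeta_h:\mathcal V\to[0,3]$ by
\[
\xi_h(v)=3\sum_{i\in\{2,4\}}\ \sum_{S\not\ni v^h}z_{i,S},\qquad
\zeta_h(v)=3\sum_{i\in\{1,3\}}\ \sum_{S\ni v^h}z_{i,S}.
\]
At the terminals, for both values of $h$,
\begin{equation}\label{eq:terminals}
\xi_h(t_2)=\zeta_h(s_1)=3,\qquad \xi_0(s_2)=\zeta_1(t_1)=0,\qquad
\zeta_0(s_2)\ge\nu,\qquad \xi_1(t_1)\ge\nu .
\end{equation}
In the expression $3\sum z_{i,S}\capa(S)$, the capacity of an arc $p^h\to q^{h'}$ has
coefficient at least $(\xi_{h'}(q)-\xi_h(p))^++(\zeta_h(p)-\zeta_{h'}(q))^+$. For
$e=(p,q)$ let
\[
\ell_e=\max_{h\in\{0,1\}}\bigl[(\xi_h(q)-\xi_h(p))^++(\zeta_h(p)-\zeta_h(q))^+\bigr].
\]
In \eqref{eq:dual}, take $m=0$ and give each edge entirely to the layer that attains this
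maximum. We get $\sum_e\ell_e\le3\sigma^*$. Letting one $m_v$ tend to infinity in
\eqref{eq:dual}, we get
\begin{equation}\label{eq:bridge}
(\xi_1-\xi_0)+(\zeta_0-\zeta_1)\le\nu
\end{equation}
at $v$. This also holds at $s_1$ and $t_2$, where the left side is zero. Now define
\begin{align*}
x&=\xi_0+(\nu-\zeta_0)^+,&y'&=\max\{\zeta_0,\nu\},\\
y&=\zeta_1+(\nu-\xi_1)^+,&x'&=\max\{\xi_1,\nu\}.
\end{align*}
We check the hypotheses of Lemma \ref{lem:round}. We have $x',y'\in[\nu,3]$,
$x=\xi_0+y'-\zeta_0$ and $y=\zeta_1+x'-\xi_1$. So \eqref{eq:bridge} gives
$x+y\ge x'+y'-\nu\ge\max\{x',y'\}$, and (i) holds. Condition (ii) follows from
\eqref{eq:terminals}. For (iii), the decrease of $\zeta_0$ along an edge is the sum of the
decrease of $y'$ and the increase of $(\nu-\zeta_0)^+$, and these two terms never have
opposite signs. Hence
\[
A+B'\le(\xi_0(q)-\xi_0(p))^++(\zeta_0(p)-\zeta_0(q))^+\le\ell_e .
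\]
Splitting the increase of $\xi_1$ in the same way gives $A'+B\le\ell_e$.
Lemma \ref{lem:round} now yields $3\sigma^*\ge c_1+c_2+g\ge2\Rc$.
\end{proof}

Claims \ref{cl:code} and \ref{cl:value} prove the theorem. \qed

\subsubsection*{Complexity}
By the max-flow min-cut theorem, the cut constraints in \eqref{eq:lp} can be replaced by
four flows, each of which separately obeys the capacities of $\tilde{\mathcal G}$. The
program then has $O(|\mathcal V|+|\mathcal E|)$ variables and constraints. Rounding the
capacities down to multiples of $1/n$ lowers each min-cut by at most
$(2|\mathcal E|+|\mathcal V|)/n$. So block length $O((|\mathcal V|+|\mathcal E|)/\epsilon)$
suffices for sum-rate $\sigma^*-\epsilon$. The scheme never has to compute $g$.

\section{Conclusion}
The guarantee of \cite{ZCM15} at the rate pair $(1,1)$ does not scale. The cuts of an
acyclic two-unicast-Z network can allow $(K,K)$ while no code achieves $(0.71K,0.71K)$. For
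the Grank of vector linear codes, $\sqrt2$ is the exact worst-case loss relative to the
minimum GNS cut. In the worst case, therefore, no method of aligning or cancelling
interference guarantees a larger fraction of that cut than fractional routing on the three
terminal pairs does.

Several questions remain. We have shown that
\[
\sqrt2\le\sup\frac{\Rc}{\Rs}\le\frac32,
\]
where the supremum is over networks with $\Rc>0$, but we do not know the exact value.
Theorems \ref{thm:grank} and \ref{thm:achieve} use vector codes, so the loss for scalar
codes, such as those of \cite{ZCM15}, may be larger. Finally, our networks have size
$2^{O(\epsilon^{-1}\log(1/\epsilon))}$, and it would be interesting to know whether size
polynomial in $1/\epsilon$ is enough.

\appendix
\section{Proof of Lemma \ref{lem:random}}
\label{app:random}
The rank of a transfer matrix is at most the corresponding min-cut, and some minor of that
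size is a nonzero polynomial in the local coding coefficients \cite{KM}. Over a large field
we can make finitely many such minors nonzero at once. We thus obtain a code with
$\rank\mH1=c_1$ and $\rank\mG2=c_2$, in which the three ranks of the Grank equal
$c(s_1,s_2;t_1)$, $c(s_2;t_1,t_2)$ and $c(s_2;t_1)$. It remains to choose the subspaces in
which the sources signal.

Let $\alpha=\rank[\mH2~\mG2]-\rank\mH2$. This is the rank of $\mG2$ on the left kernel of
$\mH2$. Choose an $\alpha$-dimensional subspace $D_0$ of that kernel on which $\mG2$ is
injective. Let $D_1$ be spanned by $c_2-\alpha$ generic input vectors of $s_2$. Then $\mG2$
is injective on $D_0\oplus D_1$, so $s_2$ can send at rate $c_2$ in this subspace.

The interference at $t_1$ lies in $I=D_1\mH2$, and $\dim I\le c_2-\alpha$. By genericity,
the sum of $I$ and the row space of $\mH1$ has dimension
$\min\{c_1+c_2-\alpha,\ c(s_1,s_2;t_1)\}$. Hence the rank of $\mH1$ modulo $I$ is at least
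$\min\{c_1,\ \Grank-c_2\}$. Source $s_1$ signals in a largest subspace on which $\mH1$ is
injective modulo $I$. The sum-rate is at least $\min\{c_1+c_2,\Grank\}$. \qed

\section{Proof of Lemma \ref{lem:round}}
\label{app:round}
We construct four families of cuts and bound their total cost edge by edge. As in
\cite{BCKM}, each GNS cut set is built in two steps, and the second step pays only outside
the region cut off by the first. Define
\begin{align*}
\phi_1&=\min\{2y,\ y'-1\},&\psi_1&=y+(2-x)^+,\\
\phi_2&=\min\{2x,\ x'-1\},&\psi_2&=x+(2-y)^+.
\end{align*}

\noindent\emph{The individual cuts.} We have $\phi_1(s_1)=\phi_2(t_2)=2$ and
$\phi_1(t_1)=\phi_2(s_2)=0$. Each threshold in $(0,2)$ for $\phi_i$ therefore gives an
$s_i$--$t_i$ cut. Integrating over the threshold,
\begin{equation}\label{eq:single}
2c_1+2c_2\le\sum_{(p,q)\in\mathcal E}
\bigl[(\phi_1(p)-\phi_1(q))^++(\phi_2(q)-\phi_2(p))^+\bigr].
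\end{equation}

\noindent\emph{The GNS cuts.} Choose $\tau\in(1,2)$ and $\theta\in(2,3)$ uniformly and
independently. Let
\begin{align*}
Q_1&=\{(p,q)\in\mathcal E:\ \psi_1(p)\ge\tau\text{ and }
[\,\psi_1(q)<\tau\text{ or }x(p)<\theta\le x(q)\,]\},\\
Q_2&=\{(p,q)\in\mathcal E:\ \psi_2(q)\ge\tau\text{ and }
[\,\psi_2(p)<\tau\text{ or }y(q)<\theta\le y(p)\,]\}.
\end{align*}
By (i) and (ii), $x(t_1)\ge1$, so $\psi_1(t_1)\le1$. At both sources $\psi_1\ge2$. Thus
every path from a source to $t_1$ enters $\{\psi_1<\tau\}$ and meets $Q_1$. An
$s_2$--$t_2$ path either enters this set, or stays outside it while $x$ rises through
$\theta$. In both cases it meets $Q_1$. So $Q_1$ is a GNS cut set.

Similarly, $\psi_2(s_2)\le1$, and $\psi_2\ge2$ at both destinations. Every path from $s_2$
to a destination leaves $\{\psi_2<\tau\}$. An $s_1$--$t_1$ path either has an edge leaving
this set, or stays outside it while $y$ falls through $\theta$. So $Q_2$ is also a GNS cut
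set, and
\begin{equation}\label{eq:gns}
2g\le\sum_{e\in\mathcal E}\bigl(\Pr[e\in Q_1]+\Pr[e\in Q_2]\bigr).
\end{equation}

\noindent\emph{The cost of an edge.} It suffices to show that each edge $e=(p,q)$
contributes at most $2\ell_e$ in total to the right sides of \eqref{eq:single} and
\eqref{eq:gns}. Interpolate $x,x',y,y'$ affinely from $p$ to $q$, with parameter
$u\in[0,1]$. Condition (i) is convex, so it holds for all $u$. Extend $\phi_i$ and $\psi_i$
by their defining formulas, which makes them piecewise affine in $u$. The contribution of
$e$ to \eqref{eq:single} is at most the integral over $[0,1]$ of
\[
\Phi=(-d\phi_1/du)^++(d\phi_2/du)^+ .
\]

Suppose that $e\in Q_1$. Then either $\psi_1$ falls through $\tau$ somewhere on the
segment, or $\psi_1\ge\tau>1$ on the whole segment and $x$ rises through $\theta$. Almost
everywhere, $\psi_1$ falls at a rate of at most $B+A\,\mathbf 1[x<2]$. Therefore
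\[
\Pr[e\in Q_1]\le\int_0^1\Bigl(\bigl(B+A\,\mathbf 1[x<2]\bigr)\mathbf 1[1<\psi_1<2]
+A\,\mathbf 1[x>2,\ \psi_1>1]\Bigr)du .
\]
Likewise, if $e\in Q_2$, then either $\psi_2$ rises through $\tau$, or $\psi_2>1$
throughout and $y$ falls through $\theta$. So the contribution of $e$ to \eqref{eq:gns} is
at most the integral of
\begin{align*}
\Psi={}&A\bigl(\mathbf 1[x<2,\ 1<\psi_1<2]+\mathbf 1[x>2,\ \psi_1>1]+\mathbf 1[1<\psi_2<2]\bigr)\\
&+B\bigl(\mathbf 1[y<2,\ 1<\psi_2<2]+\mathbf 1[y>2,\ \psi_2>1]+\mathbf 1[1<\psi_1<2]\bigr).
\end{align*}
Note that $\psi_1<2$ implies $y<\min\{x,2\}$, and $\psi_2<2$ implies $x<\min\{y,2\}$. Hence
the three events on each line are disjoint, and $\Psi\le A+B$. We show that
$\Phi+\Psi\le2\ell_e$ for almost every $u$.
\begin{enumerate}
\item Suppose that $2x<x'-1$. Then $x<1$, and (i) gives $y\ge x'-x>x+1$. Thus $\psi_1>3$
and $\psi_2=\max\{x,\ x+2-y\}<1$. All six events fail, so $\Psi=0$. Also $2y>2\ge y'-1$, so
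locally $\phi_1=y'-1$ and $\phi_2=2x$. Hence $\Phi\le2A+B'\le2\ell_e$.
\item Suppose that $2y<y'-1$. By symmetry, $\Psi=0$ and $\Phi\le2B+A'\le2\ell_e$.
\item On the remaining set, $\phi_1=y'-1$ and $\phi_2=x'-1$. Almost everywhere on this set,
$\Phi+\Psi\le(A'+B')+(A+B)\le2\ell_e$.
\end{enumerate}
Adding \eqref{eq:single} and \eqref{eq:gns} gives $2(c_1+c_2+g)\le2\sum_e\ell_e$. \qed

\end{document}
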